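\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage{fullpage}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A short proof of the covering theorem for generalized diamond networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kurz showed that a covering problem decides whether an outer code of minimum distance at
least three can be used on a generalized diamond network to correct one error on the edges
leaving the source. We give a short and self-contained proof, in which each message of the
second intermediate node is read as a map from the alphabet to the code.

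\medskip
\noindent
{\small\textbf{Mathematics Subject Classification} 94B65}
\end{abstract}

\section{Introduction}\label{sec_intro}

Error correction in networks goes back to Cai and Yeung \cite{CY,YC}, and a combinatorial
framework for adversarial errors can be found in \cite{RK}. If only some edges are open to
attack, then the cut-set bounds need not be attained and the intermediate nodes may have to
take part in the decoding \cite{BKR,BR}. The basic example is the diamond network. It is the
first member of the family $\cN_s$ shown in Figure~\ref{fig_network}, called family~B in
\cite{BKR}.

\begin{figure}[htp]
\begin{center}
\begin{tikzpicture}[thick,v/.style={circle,draw,minimum size=9mm}]
  \node[v] (S) at (0,0) {$S$};
  \node[v] (U) at (3,1.1) {$V_1$};
  \node[v] (V) at (3,-1.1) {$V_2$};
  \node[v] (T) at (6,0) {$T$};
  \draw[dashed,->] (S) -- node[above] {$1$} (U);
  \draw[dashed,->] (S) -- node[below left] {$s+1$} (V);
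  \draw[->] (U) -- node[above] {$1$} (T);
  \draw[->] (V) -- node[below] {$s$} (T);
\end{tikzpicture}
\caption{The network $\cN_s$. Labels count parallel edges, and dashed edges can be attacked.}
\label{fig_network}
\end{center}
\end{figure}

Kurz \cite[Theorem~12]{Kurz} characterized by a covering condition those outer codes of minimum
distance at least $3$ that can be $1$-error corrected for $\cN_s$, and deduced bounds and exact
values for the $1$-shot capacity over small alphabets. Two of the lower bounds have since been
improved in \cite{HKKR}. For repeated use of the diamond network and its relatives see
\cite{CMRS}.

Here we give a simpler proof of this characterization, see Theorem~\ref{thm_cover}. The argument
in \cite{Kurz}, which is the only one known to us, asks which inputs $V_2$ may map to the same
output. Necessity rests on two lemmas, each proved by constructing an attack that confuses two
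codewords. For sufficiency, the function of $V_2$ and a decoder are each defined in three cases.
We start from the decoder instead. Once the message of $V_2$ is fixed, what remains of the
decoder is a map from the alphabet to the code. The two lemmas are then replaced by the facts
that a map has one value at each argument and that there is one constant map for each codeword.
Decoding becomes the evaluation of a map, with no cases.

Reading a message as a function of the receiver's own input is a standard idea. It is why one-way
communication complexity counts the distinct rows of a matrix, see e.g.\ \cite{KN}, and
Lemma~\ref{lemma_rules} is this observation for a partially defined function. The other point of
view, in which inputs are grouped into color classes, is classical in zero-error coding with side
information \cite{Wit} and has been applied to relay channels \cite{CD}. That $V_1$ may be
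assumed to forward its input is known from \cite{BKR,Kurz}, and the network code we arrive at is
essentially that of \cite{Kurz}. Our contribution is the shorter argument, which uses none of the
cited results.

Section~\ref{sec_preliminaries} fixes the notation, Section~\ref{sec_structure} contains the
proof and two examples, and Section~\ref{sec_conclusion} comments on other networks.

\section{Preliminaries}\label{sec_preliminaries}

Throughout, $s$ is a positive integer, $\cA$ is a finite alphabet with $|\cA|\ge 2$, and $d$
denotes the Hamming distance.

\begin{definition}
An \emph{outer code} for $\cN_s$ is a non-empty set $C\subseteq\cA^{s+2}$. A \emph{network code}
$F$ for $\cN_s$ consists of two functions $F_{V_1}\colon\cA\to\cA$ and
$F_{V_2}\colon\cA^{s+1}\to\cA^s$.
\end{definition}

We split a codeword as $c=(c_1,c_2)$, where $c_1\in\cA$ is sent to $V_1$ and $c_2\in\cA^{s+1}$
is sent to $V_2$. An adversary changes at most one coordinate. So the two nodes receive
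$a\in\cA$ and $x\in\cA^{s+1}$ with $d(c,(a,x))\le 1$, and the terminal $T$ sees
$(F_{V_1}(a),F_{V_2}(x))$. The pair $(C,F)$ is \emph{$1$-error correcting} if what $T$ sees
always determines $c$, i.e., if there is a \emph{decoder} $D\colon\cA\times\cA^s\to C$ with
\[
  D\big(F_{V_1}(a),F_{V_2}(x)\big)=c
  \qquad\text{whenever $c\in C$ and $d(c,(a,x))\le 1$.}
\]
If this holds for some $F$, then $C$ \emph{can be $1$-error corrected} for $\cN_s$. As in
\cite{Kurz}, the codewords that can lead to the input $x\in\cA^{s+1}$ at $V_2$ are collected in
\[
  \tau(x):=\{c\in C\,:\,d(c_2,x)\le 1\}.
\]

\section{Structure of decoders for the networks $\cN_s$}\label{sec_structure}

Let $C$ be an outer code. We think of $V_2$ as telling the terminal how to decode the symbol that
comes from $V_1$.

\begin{definition}\label{def_rule}
A \emph{rule} is a map $\varphi\colon\cA\to C$. It \emph{fits} $x\in\cA^{s+1}$ if $\varphi(a)=c$
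for all $a\in\cA$ and $c\in C$ with $d(c,(a,x))\le 1$.
\end{definition}

\begin{lemma}\label{lemma_rules}
An outer code $C$ can be $1$-error corrected for $\cN_s$ iff there is a set $\Phi$ of at most
$|\cA|^s$ rules such that every $x\in\cA^{s+1}$ is fitted by one of them.
\end{lemma}
\begin{proof}
Given $F$ and $D$, take the rules $a\mapsto D(F_{V_1}(a),b)$ for $b\in\cA^s$. The one with
$b=F_{V_2}(x)$ fits $x$. Given $\Phi$, label its rules by distinct elements of $\cA^s$. Let $V_1$
forward $a$, let $V_2$ send the label of a rule that fits $x$, and let $T$ evaluate this rule at
$a$.
\end{proof}

\begin{theorem}[Kurz \cite{Kurz}]\label{thm_cover}
An outer code $C\subseteq\cA^{s+2}$ can be $1$-error corrected for $\cN_s$ iff
\begin{itemize}
\item[(i)] $\tau(c_2)=\{c\}$ for all $c\in C$, and
\item[(ii)] there is a set $\cB$ of at most $|\cA|^s-|C|$ subsets of $C$, each consisting of
codewords with pairwise different first coordinates, such that every $\tau(x)$ with
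$|\tau(x)|>1$ is contained in a member of $\cB$.
\end{itemize}
\end{theorem}
\begin{proof}
The adversary either leaves the first coordinate alone or changes nothing else. So a rule
$\varphi$ fits $x$ iff
\begin{align}
  &\varphi(c_1)=c && \text{for all $c\in\tau(x)$, and}\label{eq_first}\\
  &\text{$\varphi$ is constant with value $c$} && \text{for all $c\in C$ with $c_2=x$.}
  \label{eq_constant}
\end{align}

Let $\Phi$ be as in Lemma~\ref{lemma_rules}. For $c\in C$ and $x=c_2$, condition
\eqref{eq_constant} says that the fitting rule is the constant $c$, and then \eqref{eq_first}
gives (i). In particular, $\Phi$ contains all $|C|$ constant rules. By \eqref{eq_first}, none of
them fits an $x$ with $|\tau(x)|>1$. Hence (ii) holds for the sets
$\{c\in C:\varphi(c_1)=c\}$ with $\varphi\in\Phi$ non-constant, since within such a set $c_1$
determines $c$.

Conversely, assume (i) and (ii). Let $\Phi$ consist of the $|C|$ constant rules and, for each
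$B\in\cB$, one rule that extends the partial map $c_1\mapsto c$, $c\in B$. Then
$|\Phi|\le|\cA|^s$. If $|\tau(x)|\le 1$, a constant rule fits $x$. Otherwise
\eqref{eq_constant} is vacuous by (i), and the rule of any $B\supseteq\tau(x)$ satisfies
\eqref{eq_first}. So Lemma~\ref{lemma_rules} applies.
\end{proof}

Condition (i) says that $d(c_2,c_2')\ge 2$ for different codewords $c,c'$, so it holds whenever
$C$ has minimum distance $d(C)\ge 3$. The latter is in turn necessary for error correction, as a
word within distance $1$ of two codewords cannot be decoded to both. Thus the theorem remains
true with $d(C)\ge 3$ in place of (i). The statement in \cite[Theorem~12]{Kurz} displays only
(ii), while $d(C)\ge 3$ and (i) belong to the setting of the section in which it appears. We have
included (i) because it cannot be dropped.

\begin{example}
For $s=2$, $\cA=\{0,1\}$, and $C=\{0000,1000\}$ the set $\cB=\{C\}$ satisfies (ii). However, a
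single error turns one codeword into the other.
\end{example}

\begin{example}
Let $s=2$ and $\cA=\{0,1,2\}$. The code of \cite[Example~14]{Kurz} consists of $u=0000$,
$v=0111$, $w=0222$, $y=1012$, and $z=2021$, and satisfies (i). No set $\tau(x)$ contains two of
$u,v,w$. So the five constant rules and the three rules with
\[
  \big(\varphi(0),\varphi(1),\varphi(2)\big)\in\big\{(u,y,z),\,(v,y,z),\,(w,y,z)\big\}
\]
suffice, and $5+3\le 3^2$. For instance, on input $011$ we have $\tau(011)=\{v,y,z\}$ and $V_2$
sends the label of $(v,y,z)$.
\end{example}

\section{Conclusion}\label{sec_conclusion}

We have obtained the covering theorem for $\cN_s$ by counting decoding rules. The constant rules
account for the term $|C|$ and the other rules give the covering sets. The number $|\cA|^s$
entered only as the number of possible outputs of $V_2$. So the same proof gives the variant
noted in \cite{Kurz}, in which $V_2$ has $s'$ outgoing edges and the bound in (ii) is
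$|\cA|^{s'}-|C|$.

In \cite{Kurz} it is also asked to which $2$-level networks the approach extends. We remark that
Lemma~\ref{lemma_rules} only needs $V_1$ to be able to forward its input. Suppose that $V_1$ has
$r$ incoming and at least $r$ outgoing edges, that $V_2$ has $n$ incoming and $s'$ outgoing
edges, and that up to $t$ of the edges leaving $S$ are attacked. Take as rules the maps
$\cA^r\to C$, and let a rule fit $x\in\cA^n$ if, for each $c\in C$ with $d(c_2,x)\le t$, it has
the value $c$ on the Hamming ball of radius $t-d(c_2,x)$ around $c_1\in\cA^r$. Then the proof of
the lemma shows that $t$ errors can be corrected iff at most $|\cA|^{s'}$ rules suffice to fit
all $x$. What is special about $\cN_s$ is that each of these balls is a single point or the whole
alphabet, which gives \eqref{eq_first} and \eqref{eq_constant}. This reformulation does not by
itself determine the largest possible size of $C$, and we claim no new bounds for it.

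\end{document}
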